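# Alternative Theorems and Piecewise Convexlikeness for Nonconvex Vector Optimization of Gaussian Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider set-valued maps $F(x)=M(x)+G(x)$ from a compact metric space to a separable Banach space, where $M$ is continuous with compact convex values and $G$ is a continuous centered Gaussian field with arbitrary covariance. Neither convexity in $x$ nor symmetry is assumed. We prove an alternative theorem whose multipliers may depend on $x$ but not on the sample. Its error in expectation is at most $s=\max_x E\|G(x)\|$, and this bound is attained. In dimension $m$, we deduce that the domain is covered by nonrandom pieces, bounded in number in terms of $m$ and $\varepsilon$ only, on which $F$ is convexlike up to an expected error $6\varepsilon R+C(m,\varepsilon)s$. Here $R$ is the expected radius of the range. Approximate optimality conditions follow. The alternative theorem fails if the Gaussian coefficients are replaced by independent random signs.

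**Key words.** Set-valued maps, Gaussian fields, Piecewise convexlikeness, Theorems of the alternative, Optimality conditions.

## 1. INTRODUCTION

Multiplier rules for nonconvex problems are usually derived from an alternative theorem, which in turn rests on a convexity property of the range of the data. Illés and Kassay [1] followed this route for convexlike functions. Huang [2] did so for nearly semiconvexlike set-valued maps, allowing a constraint cone with empty interior. Ruiz Galán [3] showed that a condition of this kind is also necessary for Gordan's alternative. The real question is therefore which nonconvex problems have such a property. Classical answers concern special structures, such as pairs of quadratic forms (Pólik and Terlaky [4]) and sums of many separable terms (Aubin and Ekeland [5]).

For Gaussian data, Gordon [6] proved a one-sided comparison inequality for min-max values. Thrampoulidis, Oymak and Hassibi [7] obtained the reverse inequality for bilinear Gaussian problems that are convex-concave.

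In this paper, we treat Gaussian data on a compact set $D$, with no convexity in the decision variable and no structure on the covariance. Let $s$ be the largest expected size of the noise at a single point, and $R$ the expected radius of the whole range. The results are approximate, and they are informative when $s$ is small compared with $R$.

(a) Up to an error of order $s$, either the system is solvable with high probability, or one nonrandom multiplier $\lambda(x)$ certifies with high probability that it is not (Theorems 3.1 and 3.2). Apart from $s$, the error does not depend on the size of $D$ or on the dimension. The cone may have empty interior.

(b) In finite dimension, $D$ is covered by boundedly many nonrandom pieces, on each of which the range is close to its convex hull (Theorem 3.3). Thus an approximate form of the hypothesis of [2] holds piecewise for every such problem.

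For example, take a fixed number of quadratic forms with independent standard Gaussian coefficients on an arbitrary subset of $\{-1,1\}^n$, and add arbitrary nonrandom functions of size $O(n^{3/2})$. Then $s=O(n)$ and $R=O(n^{3/2})$. For each $\varepsilon>0$, a number of pieces independent of $n$ gives convexlikeness up to $\varepsilon n^{3/2}+O_\varepsilon(n)$ in expectation.

The closest earlier idea is due to Hua, Song and Tudose [8, Proposition 3.3]. In their solution of Talagrand's convexity problem, they use entropy-maximizing selections whose conditional densities are log-concave. We use the same mechanism, together with an inequality of Hargé [9]. Chen, Ho and Issa [10, Section 5] combine log-concavity with a transitive symmetry to obtain concavity properties of spin glass free energies. The iteration in Theorem 3.3 is modeled on the proof of Szemerédi's regularity lemma. To our knowledge, (a) and (b) are new.

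Section 2 collects notation and two known inequalities. Section 3 contains the alternative theorems and a counterexample for random signs. Section 4 derives the optimality conditions.

## 2. DEFINITIONS AND PRELIMINARIES

Let $D$ be a nonempty compact metric space, for instance a finite set. Let $Y$ be a real separable Banach space with null element $O$, and let $B$, $B^*$ be the closed unit balls of $Y$, $Y^*$. Let $Y_+\subset Y$ be a closed convex cone, possibly $\{O\}$, with dual cone $Y_+^*$. For $A\subset Y$, write $\langle A,\lambda\rangle=\{\langle y,\lambda\rangle\mid y\in A\}$. An inequality involving a set is required of all its elements.

**DEFINITION 2.1.** A *Gaussian set-valued map* is a random map $F(x)=M(x)+G(x)$, $x\in D$, such that

(i) $M$ is nonrandom, has nonempty compact convex values in $Y$, and is continuous for the Hausdorff distance;

(ii) $G$ is a centered Gaussian random element of $C(D,Y)$.

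The set $F(D)=\bigcup_xF(x)$ is compact. We put
$$s=\max_{x\in D}E\|G(x)\|,\qquad \sigma^2=\sup_{x\in D,\ \lambda\in B^*}E\langle G(x),\lambda\rangle^2,\qquad R=E\max_{y\in F(D)}\|y\|.$$
Then $\sqrt{2/\pi}\,\sigma\le s\le R<\infty$. The middle inequality follows from the symmetry of $G(x)$.

*Remark.* A map $M$ with compact graph and nonconvex values is covered by taking its graph as the new domain.

**DEFINITION 2.2.** A compact group $\Gamma$ acting continuously on $D$ is a *symmetry group* of $F$ if, for every $\gamma\in\Gamma$, we have $M\circ\gamma=M$ and $G\circ\gamma$ has the law of $G$.

We fix such a group throughout. It may be trivial, so this is no restriction.

**DEFINITION 2.3.** Let $\Lambda\subset B^*$ be nonempty, convex and weak\* closed, and put $p(y)=\max_{\lambda\in\Lambda}\langle y,\lambda\rangle$. A *multiplier* is a nonrandom, norm-continuous map $\lambda:D\to\Lambda$. It is *invariant* if $\lambda\circ\gamma=\lambda$ for all $\gamma\in\Gamma$. Its Lagrangian value is the random variable
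$$L(\lambda)=\min_{x\in D}\ \min\langle F(x),\lambda(x)\rangle .$$

For $\Lambda=B^*\cap Y_+^*$ we have $p(y)=\operatorname{dist}(y,-Y_+)$, and hence $\min p(F(D))=\operatorname{dist}(O,F(D)+Y_+)$.

**LEMMA 2.1** (See Ref. 9, Theorem 1.1). *Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Let $\pi:\mathbb R^d\to(0,1]$ be log-concave, and put $c=E\pi(\xi)$, $b=E[\pi(\xi)\xi]/c$. Then, for every convex Lipschitz function $\varphi$,*
$$E[\pi(\xi)\varphi(\xi-b)]\le c\,E\varphi(\xi).$$

**LEMMA 2.2** (Gaussian concentration; see Ref. 11). *Let $\Phi,\Phi_1,\dots,\Phi_n$ be real 1-Lipschitz functions on $C(D,Y)$, and let $t>0$. Then*
$$P\{\Phi(G)>E\Phi(G)+t\sigma\}\le e^{-t^2/2},\qquad E\max_{i\le n}\,[\Phi_i(G)-E\Phi_i(G)]\le\sigma\sqrt{2\log n}.$$

The lemma applies, with either sign, to $L(\lambda)$ and to $\operatorname{dist}(y,F(D)+Y_+)$. It also applies when $D$ is replaced by a compact subset in these expressions.

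## 3. ALTERNATIVE THEOREMS

We begin with finite arrays. In the game $\min_i\max_jX_{ij}$, the second player loses little by choosing all replies before the array is drawn.

**LEMMA 3.1.** *Let $(X_{ij})$, $i\le n$, $j\le J$, be jointly Gaussian, with arbitrary means and covariances. Put $s_i=E\max_j(X_{ij}-EX_{ij})$. Then*
$$E\min_i\max_jX_{ij}\ \le\ \max_q\,E\min_i\sum_jq_{ij}X_{ij}+\max_is_i, \tag{3.1}$$
*where $q$ runs over the nonrandom matrices whose rows are probability vectors.*

Proof. Write $X_{ij}=a_{ij}+\langle v_{ij},\xi\rangle$, with $\xi$ standard Gaussian, and put $L_i=\sum_jq_{ij}X_{ij}$. Fix $\beta>0$. Choose $q$ to maximize the continuously differentiable function
$$\Psi(q)=-\frac1\beta\,E\log\sum_ie^{-\beta L_i}.$$
Put $\pi_i=e^{-\beta L_i}/\sum_le^{-\beta L_l}$. Then $\partial\Psi/\partial q_{ij}=E[\pi_iX_{ij}]$. Moving the $i$th row of $q$ toward the $j$th unit vector cannot increase $\Psi$, so
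$$E[\pi_iX_{ij}]\le E[\pi_iL_i],\qquad\forall i,j. \tag{3.2}$$

Let $c_i=E\pi_i$ and $b_i=E[\pi_i\xi]/c_i$. By (3.2), $a_{ij}+\langle v_{ij},b_i\rangle\le E[\pi_iL_i]/c_i$. Hence, in every sample,
$$\max_jX_{ij}\le\frac{E[\pi_iL_i]}{c_i}+\max_j\langle v_{ij},\xi-b_i\rangle .$$
The function $\log\pi_i=-\beta L_i-\log\sum_le^{-\beta L_l}$ is concave in $\xi$, because each $L_l$ is affine. Multiplying by $\pi_i$ and using Lemma 2.1, we get
$$E[\pi_i\max_jX_{ij}]\le E[\pi_iL_i]+c_is_i .$$
Since $\sum_i\pi_i=\sum_ic_i=1$, summation gives
$$E\min_i\max_jX_{ij}\le E\sum_i\pi_iL_i+\max_is_i .$$
Finally,
$$\sum_i\pi_iL_i=-\frac1\beta\log\sum_ie^{-\beta L_i}-\frac1\beta\sum_i\pi_i\log\pi_i\le\min_iL_i+\frac{\log n}\beta .$$
Thus (3.1) holds with the additional term $(\log n)/\beta$. Let $\beta\to\infty$. $\square$

The centered case has a geometric form. For compact $T\subset\mathbb R^d$, let $w(T)=E\max_{v\in T}\langle v,\xi\rangle$.

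**COROLLARY 3.1.** *Let $T_1,\dots,T_n\subset\mathbb R^d$ be nonempty polytopes. Let $w_*$ be the minimum of $w(\{v_1,\dots,v_n\})$ over all choices $v_i\in T_i$. Then*
$$w_*-\max_iw(T_i)\ \le\ E\max_i\min_{v\in T_i}\langle v,\xi\rangle\ \le\ w_* .$$

Proof. The upper bound is immediate. For the lower bound, apply Lemma 3.1 to $X_{ij}=-\langle v_{ij},\xi\rangle$, where the $v_{ij}$ list the vertices of $T_i$. $\square$

Talagrand's majorizing measure theorem [12] determines $w$ geometrically up to universal factors. Corollary 3.1 extends that description to max-min values, up to the largest width of a single $T_i$.

**THEOREM 3.1.** *Let $F$ be a Gaussian set-valued map, and let $\Lambda,p$ be as in Definition 2.3. Put $s_\Lambda=\max_xE\,p(G(x))\le s$. Then*
$$\sup_\lambda EL(\lambda)\ \le\ E\min p(F(D))\ \le\ \sup_\lambda EL(\lambda)+s_\Lambda . \tag{3.3}$$
*The supremum may be taken either over all multipliers or over the invariant ones.*

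Proof. The first inequality holds because $L(\lambda)\le\min p(F(D))$ in every sample.

For the second, put $\psi_x(\mu)=\min\langle M(x),\mu\rangle$. By the classical minimax theorem for compact convex sets,
$$\varphi_x(z):=\min p(M(x)+z)=\max_{\mu\in\Lambda}\,[\psi_x(\mu)+\langle z,\mu\rangle].$$
Take a dense sequence $(z_j)$ in $Y$, and let $\mu_{x,j}$ attain this maximum at $z_j$. Then
$$\varphi_x(z)=\sup_j\,[\psi_x(\mu_{x,j})+\langle z,\mu_{x,j}\rangle],\qquad\forall z\in Y, \tag{3.4}$$
since both sides are 1-Lipschitz and agree on a dense set.

Fix $\eta>0$. For $\rho>0$, let $\omega$ be the largest Hausdorff distance between $F(x)$ and $F(x')$ over pairs at distance at most $\rho$. By dominated convergence, we can choose $\rho$ so that $E\omega\le\eta$. Cover $D$ by open balls of radius $\rho$ with centers $x_1,\dots,x_n$, and take a subordinate continuous partition of unity $(\chi_i)$. Put
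$$X_{ij}=\psi_{x_i}(\mu_{x_i,j})+\langle G(x_i),\mu_{x_i,j}\rangle .$$
By (3.4) and monotone convergence, for large $J$,
$$E\min_i\max_{j\le J}X_{ij}\ge E\min p(F(D))-\eta .$$
This array satisfies $s_i\le s_\Lambda$. Let $q$ attain the maximum in (3.1), and define
$$\lambda_i=\sum_{j\le J}q_{ij}\mu_{x_i,j},\qquad\lambda(x)=\sum_i\chi_i(x)\lambda_i .$$
Every $y\in F(x_i)$ satisfies $\langle y,\lambda_i\rangle\ge\sum_jq_{ij}X_{ij}$. If $\chi_i(x)>0$, every point of $F(x)$ is within $\omega$ of $F(x_i)$. Therefore $L(\lambda)\ge\min_i\sum_jq_{ij}X_{ij}-\omega$, and Lemma 3.1 yields
$$EL(\lambda)\ge E\min p(F(D))-s_\Lambda-2\eta .$$

The values of $\lambda$ lie in a polytope contained in $\Lambda$. Hence the Haar average $\bar\lambda(x)=\int_\Gamma\lambda(\gamma x)\,d\gamma$ is an invariant multiplier. We have $L(\bar\lambda)\ge\int_\Gamma L(\lambda\circ\gamma)\,d\gamma$, and $EL(\lambda\circ\gamma)=EL(\lambda)$ by symmetry. Thus $EL(\bar\lambda)\ge EL(\lambda)$. Let $\eta\to0$. $\square$

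*Remark.* (1) If $D$ is one point and $M=\{O\}$, the second inequality in (3.3) is an equality.

(2) Simply ignoring the noise gives an error of order $E\max_x\|G(x)\|$. The content of the theorem is that the maximum can be moved outside the expectation. For finite $D$, this can gain a factor of order $\sqrt{\log|D|}$.

Now take $\Lambda=B^*\cap Y_+^*$. For $r\ge0$, consider the following systems.

**System 1$(r)$.** $\exists x_0\in D$, s.t. $\operatorname{dist}(O,F(x_0)+Y_+)\le r$.

**System 2$(r)$.** $\langle F(x),\lambda(x)\rangle>r$, $\forall x\in D$.

**THEOREM 3.2** (Alternative theorem). *Let $F$ be a Gaussian set-valued map, $r\ge0$ and $t>0$.*

*(i) In every sample in which a multiplier solves System 2$(r)$, System 1$(r)$ has no solution.*

*(ii) At least one of the following holds: System 1$(r+s+2t\sigma)$ has a solution with probability at least $1-e^{-t^2/2}$; or one nonrandom invariant multiplier solves System 2$(r)$ with probability at least $1-e^{-t^2/2}$.*

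Proof. Put $\Delta=\operatorname{dist}(O,F(D)+Y_+)$. System 1$(r)$ is solvable exactly when $\Delta\le r$, and System 2$(r)$ says that $L(\lambda)>r$. So (i) follows from $L(\lambda)\le\Delta$.

If some invariant multiplier has $EL(\lambda)>r+t\sigma$, Lemma 2.2 gives the second statement in (ii). Otherwise Theorem 3.1 gives $E\Delta\le r+s+t\sigma$, and Lemma 2.2 gives the first. $\square$

We next turn to convexlikeness.

**DEFINITION 3.1.** The *defect* of $F$ on a nonempty compact set $A\subset D$ is
$$\delta(A)=\sup\{\operatorname{dist}(z,F(A))\mid z\in\operatorname{conv}F(A)\}.$$

If $u+B\subset Y_+$, then
$$\delta(A)u+\alpha F(x_1)+(1-\alpha)F(x_2)\subset F(A)+Y_+,\qquad\forall x_1,x_2\in A,\ \alpha\in[0,1].$$
This is the inclusion defining subconvexlikeness, with the tolerance $\delta(A)$ in place of an arbitrarily small one. The defect itself does not depend on a cone, so it also controls equality constraints.

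**THEOREM 3.3** (Piecewise convexlikeness). *Let $F$ be a Gaussian set-valued map, and let $\dim Y=m<\infty$. Let $0<\varepsilon\le1$ and $N=(3/\varepsilon)^m$. Then $D$ is a union of nonrandom, nonempty, compact, $\Gamma$-invariant sets $D_1,\dots,D_k$, with $k\le N^{2N/\varepsilon}$, such that*
$$E\max_{i\le k}\delta(D_i)\le6\varepsilon R+s+2\sigma\sqrt{2\log(kN)}. \tag{3.5}$$
*In particular, the left side is at most $6\varepsilon R+C(m,\varepsilon)s$.*

Proof. We may assume $R>0$. Put $\rho=\max_{y\in F(D)}\|y\|$, so that $E\rho=R$. By the usual volume estimate, every subset of an $m$-dimensional unit ball contains an $\varepsilon$-net of at most $N$ points. Fix such a net $\mathcal N$ of $B^*$.

For nonempty compact invariant $A\subset D$, put
$$\ell_A(\mu)=E\min\langle F(A),\mu\rangle,\qquad W(A)=\{y\mid\langle y,\mu\rangle\ge\ell_A(\mu),\ \forall\mu\in Y^*\}.$$
The function $\ell_A$ is concave, positively homogeneous and $R$-Lipschitz. Hence $W(A)$ is a nonempty compact convex subset of $RB$, and $\min\langle W(A),\mu\rangle=\ell_A(\mu)$. Call $A$ *regular* if
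$$E\operatorname{dist}(y,F(A))\le s+3\varepsilon R,\qquad\forall y\in W(A). \tag{3.6}$$

First, we cover $D$ by regular sets. Suppose that (3.6) fails for some $y\in W(A)$. Apply Theorem 3.1 to $F-y$ on $A$, with $\Lambda=B^*$. We obtain an invariant multiplier $\lambda$ on $A$ such that
$$E\min_{x\in A}\min\langle F(x)-y,\lambda(x)\rangle>3\varepsilon R .$$
The sets $A_\mu=\{x\in A\mid\|\lambda(x)-\mu\|\le\varepsilon\}$, $\mu\in\mathcal N$, are compact and invariant, and they cover $A$. Discard the empty ones. For $x\in A_\mu$ and $z\in F(x)$,
$$\langle z-y,\mu\rangle\ge\langle z-y,\lambda(x)\rangle-\varepsilon(\rho+R).$$
Taking minima and expectations, and using $y\in W(A)$, we get
$$\ell_{A_\mu}(\mu)>\langle y,\mu\rangle+\varepsilon R\ge\ell_A(\mu)+\varepsilon R .$$
Also $\ell_{A_\mu}\ge\ell_A$ everywhere, since $A_\mu\subset A$. Thus the quantity $\sum_{\nu\in\mathcal N}\ell_A(\nu)$ increases by more than $\varepsilon R$ when $A$ is replaced by any $A_\mu$. This quantity always lies in $[-NR,NR]$.

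Start from $D$ and subdivide every set that is not regular. Each branch stops after fewer than $2N/\varepsilon$ steps, and each step produces at most $N$ sets. We end with regular sets $D_1,\dots,D_k$ covering $D$, where $k\le N^{2N/\varepsilon}$.

Next, we estimate their defects. For $z\in\operatorname{conv}F(D_i)$,
$$\operatorname{dist}(z,W(D_i))=\max_{\mu\in B^*}[\ell_{D_i}(\mu)-\langle z,\mu\rangle]\le U_1+\varepsilon(R+\rho),$$
where
$$U_1=\max_{i\le k,\ \mu\in\mathcal N}\,[\ell_{D_i}(\mu)-\min\langle F(D_i),\mu\rangle].$$
Choose an $\varepsilon R$-net $\mathcal N_i\subset W(D_i)$ of at most $N$ points, and put
$$U_2=\max_{i\le k,\ y\in\mathcal N_i}\,[\operatorname{dist}(y,F(D_i))-E\operatorname{dist}(y,F(D_i))].$$
By (3.6), every point of $W(D_i)$ is within $s+4\varepsilon R+U_2$ of $F(D_i)$. Consequently,
$$\max_i\delta(D_i)\le s+5\varepsilon R+\varepsilon\rho+U_1+U_2 .$$
By Lemma 2.2, each of $EU_1$ and $EU_2$ is at most $\sigma\sqrt{2\log(kN)}$. This proves (3.5). $\square$

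*Remark.* More than one piece can be needed even when $M=\{O\}$. Let $F$ take the $2n$ values $(\xi_j,0)$ and $(0,\xi_j)$, with independent standard Gaussian $\xi_j$. Then $s=O(1)$, while $R$ and $E\delta(D)$ have order $\sqrt{\log n}$.

If $\Gamma$ is transitive, invariant multipliers are constant and there is only one piece.

**COROLLARY 3.2.** *Let $F$ be a Gaussian set-valued map with a transitive symmetry group.*

*(i) Let $y\in Y$ satisfy $\langle y,\mu\rangle\ge E\min\langle F(D),\mu\rangle$ for all $\mu\in Y_+^*$. Then $E\operatorname{dist}(y,F(D)+Y_+)\le s$.*

*(ii) If $\dim Y=m<\infty$ and $\sigma>0$, then $E\delta(D)\le s+3\sigma+2\sigma\sqrt{2m\log(6R/\sigma)}$.*

Proof. For (i), apply Theorem 3.1 to $F-y$ with $\Lambda=B^*\cap Y_+^*$. For (ii), note that no subdivision can occur in the proof of Theorem 3.3, since it would produce a proper nonempty invariant subset. Hence $k=1$. Take $\varepsilon=\sigma/(2R)$. $\square$

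The following example shows that independence and concentration of the coefficients are not enough for these results.

**EXAMPLE 3.1** (Random signs). There is a fixed $d$ such that, for arbitrarily large $n$, some $d$-regular bipartite graph with $n$ vertices on each side has the following property: any two sets of at least $n/4$ vertices, on opposite sides, are joined by at least $3n$ edges. This follows from the existence of Ramanujan graphs and the expander mixing lemma (See Ref. 13).

Put $l=2^d-1$. For each vertex $v$, let $S_v$ be a $d\times l$ matrix over $\mathbb F_2$ whose columns are all the nonzero vectors. Index its rows by the edges at $v$. Let $D$ be the additive group of all $x=(x_v)$, $x_v\in\mathbb F_2^l$, such that
$$(S_vx_v)_e=(S_{v'}x_{v'})_e\quad\text{for every edge }e=vv' .$$
Let the $\zeta_v\in\mathbb F_2^l$ be independent and uniform. With $|\cdot|$ denoting Hamming weight, define
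$$F(x)=\Big(\sum_{v\text{ left}}|x_v+\zeta_v|-\frac n2,\ \ \sum_{v\text{ right}}|x_v+\zeta_v|-\frac n2\Big).$$
Use the maximum norm on $Y=\mathbb R^2$, and take $Y_+=\mathbb R_+^2$, $\Lambda=B^*\cap Y_+^*$. Each $F(x)$ is an affine function of $2nl$ independent uniform signs, and $E\|F(x)-EF(x)\|\le\sqrt{nl}$. The law of $F$ is invariant under translations of $D$.

The vector $S_vx_v$ can be given any prescribed value by changing at most one bit of $x_v$. So we may take $x_v=\zeta_v$ on the left and correct each right block in at most one bit. This gives a value of $F$ that is at most $(-n/2,n/2)$ in both coordinates. Similarly, some value is at most $(n/2,-n/2)$. Hence $L(\lambda)\le0$ for every constant multiplier. The averaging argument in Theorem 3.1 then gives $EL(\lambda)\le0$ for every multiplier.

On the other hand, suppose that $\operatorname{dist}(O,F(D)+Y_+)<n/4$. Then some $x\in D$ has $x_v=\zeta_v$ at more than $n/4$ vertices on each side. So $(S_v\zeta_v)_e=(S_{v'}\zeta_{v'})_e$ on all edges between these two sets. For distinct edges these events are independent, each of probability $1/2$. A union bound over the pairs of sets gives probability at most $4^n2^{-3n}=2^{-n}$. Therefore
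$$E\operatorname{dist}(O,F(D)+Y_+)-\sup_\lambda EL(\lambda)\ge(1-2^{-n})\,n/4 .$$
If the signs are replaced by standard Gaussian variables, the means and covariances are unchanged, and this gap is $O(\sqrt n)$ by Theorem 3.1.

## 4. OPTIMALITY CONDITIONS

Let $Z,Y_1,Y_2$ be separable Banach spaces with closed convex cones $Z_+,Y_{1+},Y_{2+}$. Suppose that the first two cones have nonempty interior. Fix $u\in Z$ and $u_1\in Y_1$ such that the closed unit balls around them lie in $Z_+$ and $Y_{1+}$, respectively. The cone $Y_{2+}$ may be $\{O\}$.

Give $Y=Z\times Y_1\times Y_2$ the maximum norm and the product cone. Let $H(x)=f(x)\times g(x)\times h(x)$ be a Gaussian set-valued map. In this section, $s,\sigma,R$ refer to $H$. Consider the problem

$$(\mathrm P_r)\qquad\min f(x),\quad\text{s.t.}\quad-g(x)\cap Y_{1+}\ne\emptyset,\quad\operatorname{dist}(O,h(x)+Y_{2+})\le r .$$

Its feasible set is denoted by $K_r$. A tolerance is needed in the last constraint, since on a finite set a nondegenerate Gaussian equation almost surely has no solution. If $h$ is absent, $r$ plays no role.

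**DEFINITION 4.1.** A pair $(x_0,y_0)$ is *weakly efficient* for $(\mathrm P_r)$ if $x_0\in K_r$, $y_0\in f(x_0)$, and $(y_0-f(K_r))\cap\operatorname{int}Z_+=\emptyset$.

For the next two theorems, let $\dim Y<\infty$. Let $D_1,\dots,D_k$ be the nonrandom sets given by Theorem 3.3 for $H$, and put $\delta=\max_i\delta(D_i)$. Thus $E\delta$ is bounded by (3.5). Define the set of points that are feasible with margin $\delta$ by
$$K'=\{x\in D\mid-(g(x)+\delta u_1)\cap\operatorname{int}Y_{1+}\ne\emptyset,\ \operatorname{dist}(O,h(x)+Y_{2+})<r-\delta\}.$$
Both theorems hold sample by sample. Their multipliers may depend on the sample, but are constant on each piece.

**THEOREM 4.1.** *Suppose the following:*

*(i) $\dim Y<\infty$ and $r>\delta$;*

*(ii) $(x_0,y_0)$ is a weakly efficient pair of $(\mathrm P_r)$.*

*Then, for each $i\le k$, there is a nonzero $(z_i^*,y_{1i}^*,y_{2i}^*)\in Z_+^*\times Y_{1+}^*\times Y_{2+}^*$ such that*
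$$\langle f(x)-y_0+\delta u,z_i^*\rangle+\langle g(x)+\delta u_1,y_{1i}^*\rangle+\langle h(x),y_{2i}^*\rangle\ge(r-\delta)\|y_{2i}^*\|,\quad\forall x\in D_i. \tag{4.1}$$
*If $D_i\cap K'\ne\emptyset$, then $z_i^*\ne O$.*

Proof. Consider the nonempty open convex set
$$U=(y_0-\delta u-\operatorname{int}Z_+)\times(-\delta u_1-\operatorname{int}Y_{1+})\times\{c\mid\operatorname{dist}(c,-Y_{2+})<r-\delta\}.$$
Suppose that $U$ meets $\operatorname{conv}H(D_i)$. Then some $(a,b,c)\in H(x)$, with $x\in D_i$, is within $\delta$ of a point of $U$. By the choice of $u$ and $u_1$,
$$y_0-a\in\operatorname{int}Z_+,\qquad-b\in Y_{1+},\qquad\operatorname{dist}(c,-Y_{2+})<r.$$
This contradicts (ii).

By the separation theorem, there is a nonzero functional $(z_i^*,y_{1i}^*,y_{2i}^*)$ whose minimum on $H(D_i)$ is at least its supremum on $U$. As this supremum is finite, the components lie in the dual cones. The supremum then equals
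$$\langle y_0-\delta u,z_i^*\rangle-\delta\langle u_1,y_{1i}^*\rangle+(r-\delta)\|y_{2i}^*\|, \tag{4.2}$$
which gives (4.1).

A nonzero functional does not attain its supremum on an open set. If $z_i^*=O$ and $x\in D_i\cap K'$, some point of $H(x)$ therefore gives a value less than (4.2). This contradicts (4.1). $\square$

The condition is also sufficient, up to the same margin.

**THEOREM 4.2.** *Suppose the following:*

*(i) $\dim Y<\infty$, $r>\delta$ and $y_0\in Z$;*

*(ii) for each $i\le k$, some nonzero element of $Z_+^*\times Y_{1+}^*\times Y_{2+}^*$ satisfies (4.1).*

*Then $(y_0-\delta u-f(K'))\cap\operatorname{int}Z_+=\emptyset$.*

Proof. Otherwise $H(x)$ meets $U$ for some $x$, which belongs to some $D_i$. At a point of $U$, the $i$th functional is strictly less than (4.2). This contradicts (4.1). $\square$

We finish with two duality statements that need no restriction on the dimension. The first needs no symmetry, and its error does not involve the noise in the objective.

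**COROLLARY 4.1.** *Let $Z=\mathbb R$ and $c>0$, and let $g$ be absent. Denote by $G_h$ the centered Gaussian part of $h$. Then*
$$0\le E\min_x\big[\min f(x)+c\operatorname{dist}(O,h(x)+Y_{2+})\big]-\sup_\lambda E\min_x\min\big[f(x)+\langle h(x),\lambda(x)\rangle\big]\le c\max_xE\|G_h(x)\|,$$
*where $\lambda$ runs over the nonrandom continuous maps $D\to Y_{2+}^*$ with $\|\lambda(x)\|\le c$.*

Proof. Apply Theorem 3.1 with $\Lambda=\{(1,\mu)/(1+c)\mid\mu\in Y_{2+}^*,\ \|\mu\|\le c\}$. Then $(1+c)p(a,b)=a+c\operatorname{dist}(b,-Y_{2+})$. The noise in $f$ has mean zero, so it contributes nothing to $s_\Lambda$. $\square$

**COROLLARY 4.2.** *Let $Z=\mathbb R$, $Z_+=[0,\infty)$, and let $h$ be absent. Suppose the following:*

*(i) $H$ has a transitive symmetry group;*

*(ii) there is an integrable random variable $\tau$, with $\kappa=E\tau>0$, such that $-(g(D)+\tau u_1)\cap Y_{1+}\ne\emptyset$ almost surely;*

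*(iii) $t>0$ and $s+t\sigma\le\kappa$.*

*Then, with probability at least $1-2e^{-t^2/2}$, the feasible set $K$ is nonempty and*
$$0\le\min f(K)-\sup_{\mu\in Y_{1+}^*}\ \min_{x\in D}\min\,[f(x)+\langle g(x),\mu\rangle]\le(s+2t\sigma)(1+2R/\kappa).$$

Proof. For $a\ge0$ and $\mu\in Y_{1+}^*$, put $\ell(a,\mu)=E\min\langle H(D),(a,\mu)\rangle$. By (ii),
$$\ell(a,\mu)\le aR-\kappa\langle u_1,\mu\rangle. \tag{4.3}$$
Hence $v=\sup_\mu\ell(1,\mu)$ lies in $[-R,R]$, and $\ell(a,\mu)\le av$ for all $a\ge0$. Put $\theta=(s+t\sigma)/\kappa\le1$. A convex combination of the last two bounds gives
$$\ell(a,\mu)\le a(v+2\theta R)-\theta\kappa\langle u_1,\mu\rangle .$$
So Corollary 3.2(i) applies to $y=(v+2\theta R,-\theta\kappa u_1)$. By Lemma 2.2, $\operatorname{dist}(y,H(D)+Y_+)\le\theta\kappa$ with probability at least $1-e^{-t^2/2}$. On this event, the compactness of $H(D)$ and the choice of $u_1$ show that $K\ne\emptyset$ and
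$$\min f(K)\le v+2\theta R+\theta\kappa=v+(s+t\sigma)(1+2R/\kappa).$$

Since $\ell(1,0)\ge-R$, the supremum defining $v$ may be restricted to those $\mu$ with $\ell(1,\mu)\ge-R$. By (4.3), they satisfy $\|\mu\|\le\langle u_1,\mu\rangle\le2R/\kappa$. Apply Lemma 2.2 along a maximizing sequence. It follows that the dual value is at least $v-t\sigma(1+2R/\kappa)$ with probability at least $1-e^{-t^2/2}$. Combining the two estimates gives the upper bound. The lower bound is weak duality. $\square$
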